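# Lower bounds on the mixed forward-backward error of LSQR and equivalent methods with reorthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tan and Zhao proved that the $k$-th iterate of LSQR with reorthogonalization is close to the exact $k$-th iterate of a nearby problem. Their errors are of the order of the roundoff unit $\mathbf u$ plus the orthogonality levels of the Lanczos vectors. We study how far this result can be improved, or extended to methods that agree with LSQR in exact arithmetic. Our lower bounds come from explicit overdetermined problems in binary floating point arithmetic with small $\mathbf u$. First, the error of LSQR can be of the order of the orthogonality level of the right Lanczos vectors, even when the left ones are exactly orthonormal. Second, the upper bidiagonalization can produce exactly orthonormal bases while every vector in the computed subspace has an error of order at least $\mathbf u^{1/2}$. Damping attains this order whenever the bidiagonalization itself is stable. Third, for each $k\ge8$, CGLS with full reorthogonalization can have an error of order $\mathbf u^{1/(k-1)}$, so no fixed power of $\mathbf u$ is an upper bound. If its iterate may be compared with an exact iterate of any index, the error can still be of order $\mathbf u^{1/3}$. We prove a matching cube root upper bound, free of condition numbers, in a model where the products with $A^T$ are inexact and the minimization over the computed subspace is exact.

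## 1. Introduction

Golub and Kahan [8] introduced the reduction of a rectangular matrix to bidiagonal form, and Paige and Saunders [13] described two Lanczos-type procedures that perform it step by step. Let $A\in\mathbb R^{m\times n}$ with $m>n$, and let $b\in\mathbb R^m$. The first procedure, BIDIAG-1, starts from $\beta_1u_1=b$ and $\alpha_1v_1=A^Tu_1$ and generates unit vectors by
$$\beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i,\qquad \alpha_{i+1}v_{i+1}=A^Tu_{i+1}-\beta_{i+1}v_i .$$
The second, BIDIAG-2, starts from $\theta_1v_1=A^Tb$ and $\rho_1q_1=Av_1$ and uses
$$\theta_{i+1}v_{i+1}=A^Tq_i-\rho_iv_i,\qquad \rho_{i+1}q_{i+1}=Av_{i+1}-\theta_{i+1}q_i .$$
Their coefficients form a lower bidiagonal matrix $B_k\in\mathbb R^{(k+1)\times k}$ and an upper bidiagonal matrix $R_k\in\mathbb R^{k\times k}$, respectively. In exact arithmetic both give the same orthonormal basis $V_k=(v_1,\dots,v_k)$ of the Krylov subspace $\mathcal K_k(A^TA,A^Tb)$.

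LSQR uses BIDIAG-1 to compute
$$x_k(A,b)=\arg\min\{\|b-Ax\|:\ x\in\mathcal K_k(A^TA,A^Tb)\}.$$
The same vector can be obtained from BIDIAG-2 or from CGLS [9]. For ill-posed problems and in partial least squares regression the iteration is stopped early on purpose, so this intermediate vector is the desired output.

In finite precision the Lanczos vectors lose their orthogonality unless they are reorthogonalized. Barlow [1] analyzed one-sided reorthogonalization. Li, Tan and Zhao [12] treated BIDIAG-1 with a general strategy, and showed that every LSQR iterate is mixed forward-backward stable [10, §1.5] if both bases stay orthonormal to working accuracy. Daužickaitė et al. [7] recently removed the dependence on the left basis when only the right one is reorthogonalized. These results suggest two questions. Can the dependence on the right basis also be removed? Does good orthogonality make the equivalent methods stable too?

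Earlier work gives partial information. Stewart [15] showed that semiorthogonality can spoil Ritz vectors although the Ritz values remain accurate. Björck, Elfving and Strakoš [3] studied the final attainable accuracy. They found CGLS and LSQR to be comparable, and the method based on BIDIAG-2 to be inferior. Björck [2] conjectured mixed stability for NIPALS, a direct method that forms its search directions in the same way as CGLS. Experiments in [6] indicate that finite precision conjugate gradient iterates follow the exact ones with a delay, which motivates comparing iterates of different indices.

In this paper we answer both questions negatively and determine rates for the loss. Let $\eta_k$ denote the mixed error with respect to the $k$-th exact iterate, and $\eta_*$ its minimum over all indices. For sufficiently small $\mathbf u$ we prove the following.

1. For LSQR, $\eta_*$ can be of the order of the orthogonality level of $V_k$, although the left vectors are exactly orthonormal (Theorem 3.1).
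2. For fully reorthogonalized BIDIAG-2, every vector in the computed subspace can have $\eta_k\ge c\mathbf u^{1/2}$, already for $k=2$. A damped solution attains this order if the bidiagonalization is stable (Theorems 3.2 and 3.3).
3. For fully reorthogonalized CGLS, there are examples with $\eta_k\ge c_k\mathbf u^{1/(k-1)}$ for every $k\ge8$, and a $7\times5$ example with $\eta_*\ge c\mathbf u^{1/3}$ (Theorems 4.1 and 4.2). The exponent $1/3$ is exact in a model with exact subspace minimization (Theorem 4.3).

Section 2 fixes the algorithms and the error measures. Section 3 treats the two bidiagonalizations, and Section 4 treats CGLS. Section 5 writes out a double precision example, and Section 6 concludes.

We write $\|\cdot\|$ for the 2-norm and $e_i$ for coordinate vectors. A vector or matrix is $O(\delta)$ if its norm is, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Constants are absolute in Section 3 and depend only on $k$ in Section 4.

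## 2. The least squares solvers and their mixed errors

Below, $u_i$, $v_i$, $x_k$, etc. are computed quantities, while $x_j(A,b)$ is always exact. We use binary arithmetic with $N$-bit significands, rounding to nearest, and no underflow or overflow, so that $\mathbf u=2^{-N}$. All inner products are accumulated in their natural order. Full reorthogonalization of a vector means classical or modified Gram–Schmidt against all its predecessors, applied once or repeatedly. In the lower bounds $\mathbf u$ is assumed to be sufficiently small.

As in [12], the orthogonality levels $\mu_k$ and $\nu_k$ are the norms of the strictly upper triangular parts of $U_k^TU_k$ and $V_k^TV_k$, where $U_k=(u_1,\dots,u_k)$. The LSQR iterate is $V_ky$, where $y$ minimizes $\|B_ky-\beta_1e_1\|$.

CGLS starts from $x_0=0$, $r_0=b$, $p_0=s_0=A^Tb$ and computes
$$\begin{aligned}
&\gamma_j=\|s_j\|^2/\|Ap_j\|^2,\qquad x_{j+1}=x_j+\gamma_jp_j,\qquad r_{j+1}=r_j-\gamma_jAp_j,\\
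&s_{j+1}=A^Tr_{j+1},\qquad p_{j+1}=s_{j+1}+(\|s_{j+1}\|^2/\|s_j\|^2)\,p_j .
\end{aligned}$$
Its right Lanczos vectors are $v_{j+1}=s_j/\|s_j\|$. In CGLS with full reorthogonalization, each $s_j$ is reorthogonalized as soon as it is formed. Our examples are unchanged if the vectors $Ap_j$ are reorthogonalized too.

**Definition 2.1.** For $x\in\mathbb R^n$, let $\eta_j(x)$ be the infimum of those $\eta\ge0$ for which there exist $\bar A$ and $\bar b$ with
$$\|\bar A-A\|\le\eta\|A\|,\qquad \|\bar b-b\|\le\eta\|b\|,\qquad \|x-\bar x\|\le\eta\|\bar x\|, \tag{2.1}$$
where $\bar x=x_j(\bar A,\bar b)$. Put $\eta_*(x)=\min_{1\le j\le n}\eta_j(x)$.

Larger indices add nothing, because $x_j(\bar A,\bar b)=\bar A^\dagger\bar b$ for $j\ge n$. In this notation, [12, Theorem 3.3 and §4] gives
$$\eta_k(x_k)=O\big(\sqrt n\,(k\mathbf u+k\nu_{k+1}+\mu_{k+1})\big) \tag{2.2}$$
for LSQR, provided the process has not terminated and $\mu_{k+1},\nu_{k+1}<1/2$.

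We use three standard properties of $\bar x=x_j(\bar A,\bar b)$. Write $\bar M=\bar A^T\bar A$.

- **(P1)** $\bar x=\varphi(\bar M)\bar A^T\bar b$ for a polynomial $\varphi$ of degree less than $j$.
- **(P2)** $\bar b-\bar A\bar x$ is orthogonal to $\bar A\bar A^T\bar b$, and $\|\bar A\bar x\|\le\|\bar b\|$.
- **(P3)** If $\deg P\le j$ and $P(0)=1$, then $\|\bar b-\bar A\bar x\|\le\|P(\bar A\bar A^T)\bar b\|$. For nonsingular $\bar M$ this is equivalent to $\|\bar A(\bar x-\bar A^\dagger\bar b)\|\le\|\bar M^{-1/2}P(\bar M)\bar A^T\bar b\|$.

## 3. Backward error analysis of the two bidiagonalizations

Both examples in this section are $6\times5$ matrices of rank two. They use the orthonormal vectors
$$h_1=\tfrac12(1,1,1,1,0)^T,\qquad h_2=\tfrac12(1,-1,1,-1,0)^T .$$

### 3.1. The lower bidiagonalization

We first show that the linear dependence of (2.2) on the orthogonality level of the right vectors cannot be weakened.

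**Theorem 3.1.** *There is $c>0$ with the following property. Let $\sigma\in[2\mathbf u,c]$ be a power of two, and put*
$$f=2\mathbf ue_4+\sigma e_5,\qquad A=2(e_1+e_2)h_1^T+e_2f^T,\qquad b=e_1 .$$
*Run BIDIAG-1 with full reorthogonalization of the left vectors only. Then $\mu_2=0$, $\nu_2\asymp\mathbf u/\sigma$, and the LSQR iterate satisfies $\eta_*(x_2)\ge c\nu_2$.*

*Proof.* The entries of $A$ are floating point numbers, and $u_1=e_1$, $\alpha_1=2$, $v_1=h_1$ are computed exactly. The second entry $2+\mathbf u$ of $Av_1$ is rounded to $2$. Hence $\beta_2=2$ and $u_2=e_2$, and $A^Tu_2-\beta_2v_1=f$ is computed exactly.

Thus $\alpha_2=\|f\|$ and $v_2=f/\|f\|$, up to entrywise relative errors $O(\mathbf u)$. It follows that $\alpha_2\asymp\sigma$ and $\nu_2=v_1^Tv_2\asymp\mathbf u/\sigma$. The next left vector lies in $\operatorname{span}(e_1,e_2)$, and reorthogonalization annihilates it. So $\beta_3=0$, as in exact arithmetic, and $x_2=v_1/2-v_2/\alpha_2$.

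We have
$$Av_1=2(e_1+e_2)+O(\mathbf u),\qquad Av_2=2\nu_2(e_1+e_2)+\alpha_2e_2+O(\mathbf u).$$
Suppose (2.1) holds for $x_2$ with some $j$ and $\eta\le1/2$. Since $\alpha_2x_2=O(1)$,
$$\alpha_2(\bar b-\bar A\bar x)=2\nu_2(e_1+e_2)+O(\eta+\mathbf u),\qquad \bar A\bar A^T\bar b=4(e_1+e_2)+O(\eta+\mathbf u).$$
These vectors are orthogonal by (P2), so $\nu_2=O(\eta+\mathbf u)$. As $\mathbf u=O(\sigma\nu_2)$, the result follows for small $c$. ∎

**Remark 3.1.** For $\sigma\asymp\sqrt{\mathbf u}$ the bases are semiorthogonal and the error is at least of order $\sqrt{\mathbf u}$. For $\sigma=2\mathbf u$ it is bounded below by a constant. Hence the one-sided result [7, Theorem 2.1] has no counterpart for LSQR with only the left vectors reorthogonalized.

### 3.2. The upper bidiagonalization

The loss of accuracy caused by rounding $A^Tb$ is known [3]. One might hope to repair it by using $b$ again when solving the projected problem. The next theorem excludes any such repair.

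**Theorem 3.2.** *There is $c>0$ with the following property. Let $\sigma\in[\sqrt{\mathbf u},c]$ be a power of two, let $w=\mathbf u/(4\sigma)$, and put*
$$A=e_1(h_1-\sigma^2e_5)^T+e_2(\sigma e_5+wh_2)^T,\qquad b=e_1+\sigma e_2 .$$
*Two steps of BIDIAG-2, with or without full reorthogonalization, produce exactly orthonormal bases. Every $x\in\operatorname{span}(V_2)$ satisfies $\eta_2(x)\ge c\mathbf u/\sigma$. For $\sigma\asymp\sqrt{\mathbf u}$ this bound is of order $\sqrt{\mathbf u}$.*

*Proof.* The first four entries of $A^Tb$ are $\frac12(1\pm\mathbf u/4)$, which are rounded to $\frac12$, and the fifth is zero. The remaining operations are exact and give
$$v_1=h_1,\qquad q_1=e_1,\qquad v_2=-e_5,\qquad q_2=-e_2 .$$
In particular $h_2^Tx=0$ for $x\in\operatorname{span}(V_2)$.

Let $x_*=A^\dagger b=A^Ty$, where $y$ has two nonzero entries, determined by
$$\begin{pmatrix}1+\sigma^4&-\sigma^3\\-\sigma^3&\sigma^2+w^2\end{pmatrix}\begin{pmatrix}y_1\\y_2\end{pmatrix}=\begin{pmatrix}1\\\sigma\end{pmatrix}.$$
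Since $w\le\sigma/4$, the determinant lies in $[\sigma^2,2\sigma^2]$. Therefore $y_1=O(1)$ and $1/(2\sigma)\le y_2\le3/\sigma$. This gives
$$Ax_*=b,\qquad x_*=O(1),\qquad h_2^Tx_*=wy_2\ge w/(2\sigma). \tag{3.1}$$

Suppose (2.1) holds with $j=2$ and $\eta\le c_0w$, where $c_0$ is small. We show that $\bar x=x_*+O(\eta/\sigma)$.

The singular values of $\bar A$ satisfy $\bar\sigma_1=1+O(\sigma)$, $\bar\sigma_2\asymp\sigma$ and $\bar\sigma_i=O(\eta)$ for $i\ge3$, where $\bar\sigma_6=0$. Let $l_1,\dots,l_6$ be its left singular vectors and $\xi_i=l_i^T\bar b$. From $\bar b=\bar Ax_*+O(\eta)$ we get $\xi_2=O(\sigma)$ and $\xi_i=O(\eta)$ for $i\ge3$. Hence $|\xi_1|\ge1/2$.

The second row of $\bar A\bar A^T$ is $O(\sigma^2+\eta)$, so $e_2^Tl_1=O(\sigma^2+\eta)$. Consequently
$$\sigma+O(\eta)=e_2^T\bar b=\xi_2\,e_2^Tl_2+O(\sigma^2+\eta),$$
which shows that $|\xi_2|\ge\sigma/2$.

Applying (P3) to $P(s)=(1-s/\bar\sigma_1^2)(1-s/\bar\sigma_2^2)$ gives $\bar b-\bar A\bar x=O(\eta)$. The components of this residual are $(1-\bar\sigma_i^2\varphi(\bar\sigma_i^2))\xi_i$, with $\varphi$ from (P1). Thus $\varphi(\bar\sigma_1^2)=O(1)$ and $\varphi(\bar\sigma_2^2)=O(\sigma^{-2})$. As $\varphi$ has degree at most one, it is $O(\sigma^{-2})$ on $[0,\bar\sigma_2^2]$.

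Let $\Pi$ be the orthogonal projector onto the right singular vectors of $\bar A$ with $i\ge3$. Then
$$\Pi\bar x=O(\eta^2/\sigma^2),\qquad \Pi x_*=\Pi\bar A^Ty+\Pi(A-\bar A)^Ty=O(\eta/\sigma),$$
$$\|(I-\Pi)(\bar x-x_*)\|\le\|\bar A(\bar x-x_*)\|/\bar\sigma_2=O(\eta/\sigma).$$
Hence $\bar x=x_*+O(\eta/\sigma)$, and the same holds for $x$. Now $h_2^Tx=0$ and (3.1) imply $w=O(\eta)$, which is impossible for small $c_0$. ∎

The order $\sqrt{\mathbf u}$ can be attained. The hypothesis below has the form of the stability results for upper bidiagonal reduction in [1, 5]. The run in Theorem 3.2 satisfies it with $\epsilon=\mathbf u$.

**Theorem 3.3.** *Let $m>n$ and $0<\epsilon\le1$. Suppose the computed $R_k$ and an orthonormal matrix $\bar V_k$ are the exact output of the BIDIAG-2 recurrences for a matrix $A_1$ and the starting vector $\bar v_1$, where*
$$\|A_1-A\|\le\epsilon\|A\|,\qquad\|\theta_1\bar v_1-A^Tb\|\le\epsilon\|A\|\|b\|,\qquad\|V_k-\bar V_k\|\le\epsilon .$$
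*Let $y=(R_k^TR_k+\epsilon\|A\|^2I)^{-1}\theta_1e_1$. Then $\eta_k(V_ky)\le4\sqrt\epsilon$.*

*Proof.* Scale so that $\|A\|=\|b\|=1$. Put $f=\theta_1\bar v_1-A_1^Tb$ and $Z=(f/\sqrt\epsilon,\ \sqrt\epsilon I_n)$. Then $\|f\|\le2\epsilon$ and $\|Z\|\le\sqrt{5\epsilon}$.

We absorb the extra rows $Z$ into the data, in the spirit of [4]. Since $m>n$, there is a polar decomposition $(b,A_1)=WS$ with $W^TW=I$. Define
$$(\bar b,\bar A)=W(S^2+Z^TZ)^{1/2}.$$
Monotonicity of the matrix square root gives $S\preceq(S^2+Z^TZ)^{1/2}\preceq S+\|Z\|I$. Hence $\|\bar A-A\|$ and $\|\bar b-b\|$ are at most $\epsilon+\sqrt{5\epsilon}\le4\sqrt\epsilon$.

By construction $\bar A^T\bar A=A_1^TA_1+\epsilon I$ and $\bar A^T\bar b=\theta_1\bar v_1$. A shift does not change a Krylov subspace, so $x_k(\bar A,\bar b)=\bar V_ky$. Finally, $\|V_ky-\bar V_ky\|\le\epsilon\|\bar V_ky\|$. ∎

## 4. Backward error analysis of CGLS

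BIDIAG-1 applies $A^T$ to orthonormal vectors. CGLS applies it to the residuals, which are nearly dependent when their norms stagnate. The importance of this dependence is known for variants of GMRES [11]. We use it to hide an entry of $A$ that is much larger than $\mathbf u$.

### 4.1. A family of examples

Fix $t\ge3$ and put $k=t+1$, $n=t+2$, $m=t+4$. Denote the coordinate vectors of $\mathbb R^m$ by $q_0,\dots,q_{t+3}$. Let
$$\tau=2^{-\lceil N/t\rceil}\asymp\mathbf u^{1/t},$$
let $a$ be the integer multiple of $\tau$ nearest to $\sqrt3$, and let $w=-a\tau/4$. Define
$$\begin{aligned}
(\rho_1,\dots,\rho_k)&=(2,\dots,2,\ 1,\ \tau^{t-2}),\\
(\theta_2,\dots,\theta_k)&=(2\tau,\dots,2\tau,\ \tau,\ a),\\
(z_1,\dots,z_n)&=(1,\tau,\dots,\tau^{t-1},\ a\tau,\ a\tau).
\end{aligned}$$
Note that $\rho_jz_j=\theta_jz_{j-1}$ for $2\le j\le k$. The problem is
$$\begin{aligned}
Ae_1&=\rho_1q_1,\qquad Ae_j=\rho_jq_j-\theta_jq_{j-1}\quad(2\le j\le k),\\
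Ae_n&=q_0+wq_t-q_{t+1}+q_{t+2}-q_{t+3},\\
b&=q_0+z_1q_1+\dots+z_nq_n+q_{t+3}.
\end{aligned}\tag{4.1}$$
The rows $q_1,\dots,q_n$ form a triangular matrix with bounded entries and determinant $\asymp\tau^{t-2}$. So the smallest singular value of $A$ is at least $c\tau^{t-2}$.

Let $x^\circ$ be the vector in $\operatorname{span}(e_1,\dots,e_k)$ with $Ax^\circ=\sum_{i\le k}z_iq_i$. Its $k$-th entry is $z_k/\rho_k=a\tau^{3-t}$.

**Lemma 4.1.** *For (4.1), CGLS with or without full reorthogonalization computes*
$$r_j=b-\sum_{i=1}^jz_iq_i\quad(0\le j\le k),\qquad s_j=\rho_{j+1}z_{j+1}e_{j+1}\quad(0\le j<k),$$
*and $\|x_k-x^\circ\|=O(\mathbf u\|x^\circ\|)$. For $0\le j<k$, the vectors $s_j$ are exactly orthogonal to each other, and so are the vectors $Ap_j$.*

*Proof.* For small $\mathbf u$ we have $2\lceil N/t\rceil+2\le N$. Hence $a$, $a^2$ and $1-a\tau$ are floating point numbers.

Assume the formula for $r_j$, with $j<k$. The first $k$ entries of $A^Tr_j$ are computed exactly. They have the stated values because $\rho_iz_i=\theta_iz_{i-1}$. The last entry is accumulated as
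$$1+wz_t-a\tau+a\tau-1,$$
where the second term is absent for $j=t$. Since $|wz_t|=a\tau^t/4<\mathbf u/2$, the first sum is rounded to $1$. The other sums are exact, so the result is zero. Thus $s_j$ is as stated, and all reorthogonalization coefficients vanish.

The recurrences now give
$$p_j=\|s_j\|^2\sum_{i=1}^{j+1}\frac{e_i}{\rho_iz_i},\qquad Ap_j=\rho_{j+1}^2z_{j+1}q_{j+1},\qquad\gamma_j=\rho_{j+1}^{-2},$$
and $r_{j+1}=r_j-z_{j+1}q_{j+1}$. Each nonzero intermediate value here is a signed power of two times $1$, $a$ or $a^2$, so no rounding occurs.

Finally $x^\circ=\sum_{j<k}\gamma_jp_j$. The terms have nonnegative entries, so their sum is computed with relative error $O(\mathbf u)$. ∎

### 4.2. Lower bounds

We next describe the spectrum of all problems near (4.1). Put $\varrho=\sqrt{1+a^2}=2+O(\tau)$ and
$$d=\frac{ae_t+e_{t+1}}{\varrho},\qquad d'=\frac{e_t-ae_{t+1}}{\varrho},\qquad X=(e_1,\dots,e_{t-1},d',e_n).$$
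The matrix $(X,d)$ is orthogonal, and
$$Ad=O(\tau),\qquad Ad'=\varrho q_t-(\tau q_{t-1}+a\tau^{t-2}q_{t+1})/\varrho .$$
Taking inner products of the columns of $AX$ gives
$$X^TA^TAX=4I+\tau J+O(\tau^2),$$
where $J$ is a bounded symmetric tridiagonal matrix of order $k$ with off-diagonal entries $-4,\dots,-4,-1,J_{t,t+1}$. The last of these comes from $(Ad')^TAe_n=\varrho w+a\tau^{t-2}/\varrho$, so we may take
$$J_{t,t+1}=0\quad\text{if }t=3,\qquad J_{t,t+1}=-a/2\quad\text{if }t\ge4 . \tag{4.2}$$

**Lemma 4.2.** *There is $c_1>0$ such that the following holds. Let $\bar A$ and $\bar b$ satisfy the first two inequalities in (2.1) with $\eta\le c_1\tau$, and put $\delta=\eta+\tau^2$.*

*(1) An orthogonal matrix $(\bar X,\bar d)=(X,d)+O(\tau)$ reduces $\bar M$ to $\operatorname{diag}(H,\lambda)$, where $0\le\lambda=O(\tau^2)$ and*
$$H=4I+\tau\bar J,\qquad\bar J=J+O(\delta/\tau),\qquad h:=\bar X^T\bar A^T\bar b=2e_1+O(\delta/\tau).$$

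*(2) Let $\ell=2$ if $t=3$, and $\ell=t$ if $t\ge4$. Every polynomial $\psi$ of degree at most $\ell$ satisfies*
$$|\psi(\lambda)|=O\big(\tau^{-\ell}\|\psi(H)h\|\big).$$

*Proof.* (1) We have $\bar M=4XX^T+O(\tau)$. Its smallest eigenvalue $\lambda$ is at most $\|\bar Ad\|^2=O(\tau^2)$, and it has a unit eigenvector $\bar d=d+O(\tau)$.

The plane rotation that maps $d$ to $\bar d$ maps $X$ to $\bar X=X-d\phi^T+O(\tau^2)$, where $\phi=X^T\bar d=O(\tau)$. Since $\bar Md=O(\tau)$,
$$H=\bar X^T\bar M\bar X=X^T\bar MX+O(\tau^2)=4I+\tau J+O(\delta).$$
Also $\bar A^T\bar b=2e_1+O(\tau)$ and $\tau\le\delta/\tau$, which gives the formula for $h$.

(2) Write $\psi(s)=\sum_{i\le\ell}\psi_i((s-4)/\tau)^i$, so that $\psi(H)h=\sum_i\psi_i\bar J^ih$. The matrix $(h,\bar Jh,\dots,\bar J^\ell h)$ differs by $O(\delta/\tau)$ from $2(e_1,Je_1,\dots,J^\ell e_1)$.

By (4.2), the first $\ell+1$ rows of the latter matrix are triangular, with bounded entries and with diagonal entries bounded away from zero. As $\delta/\tau\le c_1+\tau$ is small, we get $\psi_i=O(\|\psi(H)h\|)$ for each $i$. Evaluating $\psi$ at $\lambda$ proves the claim. ∎

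The first consequence concerns a prescribed step.

**Theorem 4.1.** *For each $k\ge8$ there is $c_k>0$ such that, for sufficiently small $\mathbf u$, CGLS with full reorthogonalization applied to (4.1) with $t=k-1$ gives*
$$\eta_k(x_k)\ge c_k\mathbf u^{1/(k-1)} .$$

*Proof.* Suppose (2.1) holds for $x_k$ with $j=k$ and $\eta\le c_1\tau$. The polynomial $\varphi$ in (P1) has degree at most $t$. By (P2),
$$\|H^{1/2}\varphi(H)h\|^2+\lambda(\bar d^T\bar x)^2=\|\bar A\bar x\|^2\le\|\bar b\|^2 .$$
Hence $\bar X^T\bar x=\varphi(H)h=O(1)$, and Lemma 4.2 gives $\varphi(\lambda)=O(\tau^{-t})$. Since $\|\bar A\bar d\|=\sqrt\lambda$,
$$(\bar d^T\bar x)^2=\varphi(\lambda)(\bar d^T\bar A^T\bar b)(\bar d^T\bar x)\le|\varphi(\lambda)|\,\|\bar b\|\sqrt\lambda\,|\bar d^T\bar x|\le|\varphi(\lambda)|\,\|\bar b\|^2 .$$
Thus $\|\bar x\|=O(\tau^{-t/2})$.

On the other hand, $\|x_k\|\ge\tau^{3-t}$ by Lemma 4.1. For $t\ge7$ we have $t-3>t/2$, which contradicts $\|x_k\|\le(1+\eta)\|\bar x\|$ when $\tau$ is small. ∎

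This argument leaves open whether the computed vector is close to an exact iterate of another index. For $t=3$ it is not.

**Theorem 4.2.** *There is $c>0$ such that, for sufficiently small $\mathbf u$, CGLS with full reorthogonalization applied to the $7\times5$ problem (4.1) with $t=3$ gives*
$$\eta_*(x_4)\ge c\mathbf u^{1/3}.$$

*Proof.* Back substitution and (4.1) give
$$x^\circ=\tfrac12e_1+a\varrho\,d+O(\tau),\qquad A^T(b-Ax^\circ)=a\tau e_5 .$$
Suppose (2.1) holds for $x_4$ with some $j$ and $\eta\le c_0\tau$, where $c_0\le c_1$. Then $\bar x=x^\circ+O(\delta)$. With $\bar s=\bar A^T(\bar b-\bar A\bar x)$ we obtain
$$\bar X^T\bar x=\tfrac14h+O(\tau),\qquad\bar d^T\bar x\ge3,\qquad\bar s=a\tau e_5+O(\delta). \tag{4.3}$$
We show that $\tau=O(\delta)$ for every $j$. Since $\delta\le c_0\tau+\tau^2$, this is a contradiction for small $c_0$ and $\tau$.

*Case $j\le3$.* The polynomial $\varphi$ in (P1) has degree at most two. Applying Lemma 4.2 to $\psi=\varphi-\frac14$ and using (4.3) gives $\varphi(\lambda)=O(1/\tau)$. As $\bar d^Te_5=O(\tau)$, we also have
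$$\bar d^T\bar A^T\bar b=\lambda\,\bar d^T\bar x+\bar d^T\bar s=O(\delta).$$
Therefore $3\le\bar d^T\bar x=\varphi(\lambda)\,\bar d^T\bar A^T\bar b=O(\delta/\tau)$.

*Case $j\ge4$.* The smallest singular value of $A$ is at least $c\tau$, so $\lambda\asymp\tau^2$ for small $c_0$. Let $\chi$ be the characteristic polynomial of the leading $3\times3$ block of $J$. By (4.2), $\chi(J)e_1=0$, and hence $\chi(\bar J)h=O(\delta/\tau)$. Put
$$P(s)=\Big(1-\frac s\lambda\Big)\frac{\chi((s-4)/\tau)}{\chi(-4/\tau)} .$$
This polynomial has degree four, with $P(0)=1$ and $P(\lambda)=0$. Since $|\chi(-4/\tau)|\asymp\tau^{-3}$,
$$P(H)h=O(\tau^{-2}\cdot\tau^3\cdot\delta/\tau)=O(\delta).$$
Property (P3) now yields
$$\|\bar A(\bar x-\bar A^\dagger\bar b)\|\le\|H^{-1/2}P(H)h\|=O(\delta). \tag{4.4}$$
Thus $\bar s=O(\delta)$, and (4.3) gives $\tau=O(\delta)$. ∎

**Remark 4.1.** Both proofs apply to any vector within relative distance $O(\mathbf u)$ of $x^\circ$. The same rates therefore hold for NIPALS [2]. On (4.1), its $j$-th deflation sets row $q_j$ of $(A,b)$ to zero exactly, so it forms the same inner products as in Lemma 4.1. It then obtains $x^\circ$ by a back substitution without cancellation.

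### 4.3. A matching upper bound

As in [12, §4], we now regard the solution of the projected problem as exact. Let $V_k$ be orthonormal, with $AV_k$ of full column rank. Let $x_j$ minimize $\|b-Ax\|$ over $\operatorname{span}(V_j)$, with $x_0=0$, and put $r_j=b-Ax_j$. We assume that each new direction comes from an inexact product with $A^T$:
$$A^Tr_j+g_j\in\operatorname{span}(V_{j+1}),\qquad\|g_j\|\le\epsilon\|A\|\|b\|,\qquad0\le j<k. \tag{4.5}$$
The runs in Lemma 4.1 satisfy this model with $\epsilon=\mathbf u$ and $x_k=x^\circ$.

**Lemma 4.3.** *Assume (4.5), and put*
$$\omega=\min_{0\le j<k}\frac{|v_{j+1}^TA^Tr_j|}{\|A\|\|b\|}.$$
*If $\omega\ge2\sqrt k\,\epsilon>0$, then $\eta_k(x_k)\le2\sqrt k\,\epsilon/\omega$.*

*Proof.* Scale so that $\|A\|=\|b\|=1$. Since $V_j^TA^Tr_j=0$, we can write
$$A^Tr_j=\omega_jv_{j+1}+f_j,\qquad V_{j+1}^Tf_j=0,\qquad\|f_j\|\le\epsilon,\qquad|\omega_j|\ge\omega .$$
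Let $AV_k=QR$ be a QR factorization with $Q=(q_1,\dots,q_k)$, and let $\zeta_i=q_i^Tb$. Then $r_j=r_k+\sum_{i>j}\zeta_iq_i$ and $\omega_j=R_{j+1,j+1}\zeta_{j+1}$. In particular $|\zeta_i|\ge\omega$.

Define
$$l_0=q_1/\zeta_1,\qquad l_j=q_{j+1}/\zeta_{j+1}-q_j/\zeta_j\quad(1\le j<k).$$
For $0\le i\le k$, the product $l_j^Tr_i$ equals one if $i=j$ and zero otherwise. Also $\|(l_0,\dots,l_{k-1})\|\le2/\omega$. Thus $\bar A=A-\sum_{j<k}l_jf_j^T$ satisfies
$$\|\bar A-A\|\le2\sqrt k\,\epsilon/\omega,\qquad\bar A^Tr_j=\omega_jv_{j+1}\quad(0\le j<k).$$

Because $f_j^Tv_i=0$ for $i\le j+1$, the vector $(\bar A-A)v_i$ lies in $\operatorname{span}(q_1,\dots,q_{i-1})$. Hence $\bar AV_j$ and $AV_j$ have the same range, and $r_j$ is also the minimal residual for $\bar A$ on $\operatorname{span}(V_j)$. The identities $\bar A^Tr_j=\omega_jv_{j+1}$ now show by induction that $\operatorname{span}(V_j)=\mathcal K_j(\bar A^T\bar A,\bar A^Tb)$ for $j\le k$.

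It follows that $\bar x=x_k(\bar A,b)$ lies in $\operatorname{span}(V_k)$ and that $\bar A\bar x=Ax_k$. Multiplying the last equation by $r_j^T$ gives
$$\omega_jv_{j+1}^T(\bar x-x_k)=f_j^Tx_k .$$
Therefore $\|\bar x-x_k\|\le(\sqrt k\,\epsilon/\omega)\|x_k\|$. The factor is at most $1/2$, so $\|x_k\|\le2\|\bar x\|$ and the result follows. ∎

In (4.1) we have $\omega\asymp\tau^{t-1}$ and $\mathbf u/\omega\asymp\tau$. So Theorems 4.1 and 4.2 show that the order $\epsilon/\omega$ is attained. When $\omega$ is small, however, $x_k$ solves a nearby least squares problem. Balancing the two cases gives a uniform bound.

**Theorem 4.3.** *Let $m>n$, and assume the model (4.5) with $0<\sqrt k\,\epsilon\le1/8$. Then*
$$\eta_*(x_k)\le3(\sqrt k\,\epsilon)^{1/3}.$$
*The exponent $1/3$ cannot be increased, even for $m=7$, $n=5$ and $k=4$.*

*Proof.* Scale as before, and put $\varepsilon=\sqrt k\,\epsilon$ and $x=x_k$. If $\omega\ge\varepsilon^{2/3}$, Lemma 4.3 gives $\eta_k(x)\le2\varepsilon^{1/3}$.

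Otherwise $\|A^Tr_j\|\le\omega+\epsilon\le\phi^2$ for some $j<k$, where $\phi=\sqrt2\,\varepsilon^{1/3}$. The orthogonality of $r_j$ to $AV_j$ and of $r_k$ to $AV_k$ gives
$$\|r_j-r_k\|^2=r_j^TA(x-x_j)=r_j^TAx\le\phi^2\|x\| .$$

If $\|r_j\|\le\phi$, then $\|r_k\|\le\phi$, and we take $\Pi=I$, $\bar A=A$ and $\bar b=b-r_k$.

If $\|r_j\|>\phi$, we use the projection of Stewart [14], namely $\Pi=I-r_jr_j^T/\|r_j\|^2$. Then $\|A-\Pi A\|\le\phi$. The vector $f=\Pi r_k=\Pi(r_k-r_j)$ satisfies $\|f\|\le\phi\|x\|^{1/2}$. We take
$$\bar A=\Pi A+\frac{fx^T}{1+\|x\|^2},\qquad\bar b=b-\frac f{1+\|x\|^2}.$$

In both cases
$$\|\bar A-A\|\le2\phi,\qquad\|\bar b-b\|\le\phi,\qquad\Pi\bar A=\bar A,\qquad\Pi(\bar b-\bar Ax)=0 .$$
The range of $\Pi$ has dimension at least $m-1\ge n$. So there is an arbitrarily small $F$ with $\Pi F=F$ for which $\bar A+F$ has full column rank. Then $x$ is the unique least squares solution for $(\bar A+F,\bar b+Fx)$, and hence its $n$-th exact iterate. This gives $\eta_n(x)\le2\phi\le3\varepsilon^{1/3}$.

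The last assertion follows from Theorem 4.2 applied to $x^\circ$, as noted in Remark 4.1. ∎

## 5. A numerical example

We write out the problem of Theorem 4.2 in IEEE double precision. The values below follow from Lemma 4.1 and were not obtained by running a program. Here $\tau=2^{-18}$, $a=454047\cdot2^{-18}$, and
$$A=\begin{pmatrix}0&0&0&0&1\\2&-2\tau&0&0&0\\0&2&-\tau&0&0\\0&0&1&-a&-a\tau/4\\0&0&0&\tau&-1\\0&0&0&0&1\\0&0&0&0&-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\\\tau\\\tau^2\\a\tau\\a\tau\\1\end{pmatrix}.$$
The norms of $s_0,\dots,s_3$ are about $2$, $7.6\times10^{-6}$, $1.5\times10^{-11}$ and $2.5\times10^{-11}$, all far above $\mathbf u$. Apart from the accumulation of $x_4$, the only error is the loss of a term of size $2.4\times10^{-17}$ in three inner products.

As $\mathbf u\to0$, the computed and exact fourth iterates are
$$x_4=(\tfrac12,0,3,\sqrt3,0)^T+O(\tau),\qquad x_4(A,b)=(\tfrac12,0,4,4/\sqrt3,0)^T+O(\tau).$$
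For the second formula, (4.4) with $\eta=0$ gives $x_4(A,b)=A^\dagger b+O(\tau)$. The last entry of $A^\dagger b$ is $a\tau/3$, and back substitution gives the others.

CGLS thus has a forward error of about 25%. In contrast, perturbations of size $O(\mathbf u)$ change $A^\dagger b$ by $O(\mathbf u/\tau^2)=O(\tau)$. By (2.2) and (4.4), LSQR with orthogonality levels $O(\mathbf u)$ has forward error $O(\tau)$ at the same step.

## 6. Conclusion

The stability result (2.2) depends both on the orthogonality of the right Lanczos vectors and on the use of BIDIAG-1. For a stable run of BIDIAG-2, the best worst-case mixed error at a prescribed step that any vector in the computed subspace can achieve is of order $\mathbf u^{1/2}$. For CGLS with full reorthogonalization, no fixed power of $\mathbf u$ bounds the error at a prescribed step. If the index is free, the worst case in the model (4.5) is exactly of order $\epsilon^{1/3}$, up to a factor $k^{1/6}$.

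The lower bounds hold in actual floating point arithmetic. We have not proved the cube root upper bound for the short recurrences of CGLS with all their rounding errors, and we do not claim that $1/(k-1)$ is the worst exponent for a given $k$.

## References

[1] J. L. Barlow, Reorthogonalization for the Golub–Kahan–Lanczos bidiagonal reduction, Numer. Math. 124 (2013) 237–278.

[2] Å. Björck, Stability of two direct methods for bidiagonalization and partial least squares, SIAM J. Matrix Anal. Appl. 35 (2014) 279–291.

[3] Å. Björck, T. Elfving, Z. Strakoš, Stability of conjugate gradient and Lanczos methods for linear least squares problems, SIAM J. Matrix Anal. Appl. 19 (1998) 720–736.

[4] Å. Björck, C. C. Paige, Loss and recapture of orthogonality in the modified Gram–Schmidt algorithm, SIAM J. Matrix Anal. Appl. 13 (1992) 176–190.

[5] R. Byers, H. Xu, A new scaling for Newton's iteration for the polar decomposition and its backward stability, SIAM J. Matrix Anal. Appl. 30 (2008) 822–843.

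[6] E. Carson, J. Liesen, Z. Strakoš, Towards understanding CG and GMRES through examples, arXiv:2211.00953.

[7] I. Daužickaitė, M. A. Freitag, S. Gürol, A. S. Lawless, A. Ramage, J. A. Scott, J. M. Tabeart, Revisiting the role of reorthogonalisation in LSQR, arXiv:2611.30626.

[8] G. H. Golub, W. Kahan, Calculating the singular values and pseudo-inverse of a matrix, SIAM J. Numer. Anal. 2 (1965) 205–224.

[9] M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards 49 (1952) 409–436.

[10] N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

[11] P. Jiránek, M. Rozložník, M. H. Gutknecht, How to make Simpler GMRES and GCR more stable, SIAM J. Matrix Anal. Appl. 30 (2008) 1483–1499.

[12] H. Li, G. Tan, T. Zhao, Backward error analysis of the Lanczos bidiagonalization with reorthogonalization, arXiv:2210.10297.

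[13] C. C. Paige, M. A. Saunders, LSQR: An algorithm for sparse linear equations and sparse least squares, ACM Trans. Math. Software 8 (1982) 43–71.

[14] G. W. Stewart, Research, development, and LINPACK, in: Mathematical Software III, Academic Press, 1977, 1–14.

[15] G. W. Stewart, Adjusting the Rayleigh quotient in semiorthogonal Lanczos methods, SIAM J. Sci. Comput. 24 (2002) 201–207.
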